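# Matrix Completion Under Adversarial Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for matrix completion usually require the observed positions to be independent of the matrix, or to depend on it through a prescribed mechanism. Known guarantees for arbitrary deletions tolerate a fraction of them that vanishes as the rank grows. We show that this loss disappears for matrices with random sub-Gaussian factors. Sample about $Cn(r+\log n)$ entries of an $n\times m$ matrix of rank $r$, where $m\le n$. An adversary who sees the matrix and the sample then deletes a constant fraction of the sampled entries in every row and column. We prove that nuclear norm minimization still recovers the matrix exactly. The result holds for all singular values and all ranks up to a constant multiple of $m$, and it is stable under adversarial noise. The sample size and the tolerated fraction are both optimal up to constant factors.

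## 1 Introduction

Matrix completion asks for the missing entries of a low-rank matrix. The classical theory assumes that the observed positions are drawn independently of the matrix [1, 2, 3]. In practice, entries often go missing because of the data. A sensor saturates, a seller removes its worst reviews, or a patient leaves a study after a run of bad outcomes. In the last two examples, whether an entry is seen depends on many other entries, through a rule that the analyst does not know. Bhattacharya and Chatterjee [4] studied entries that govern only their own missingness, and left dependence on several entries as an open direction.

The most general way to model such dependence is to let an adversary choose the deletions. A simple example shows the difficulty. Take a block diagonal matrix with $r$ equal blocks of ones. It has rank $r$ and is perfectly incoherent. Deleting one block removes at most a $1/r$ fraction of each row and column, and leaves no information about that block. Hence no theory based on incoherence alone can tolerate a fraction larger than $1/r$.

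This matrix is very special. We ask whether a typical low-rank matrix survives a fraction of adversarial deletions that does not depend on its rank, and whether it can then be recovered efficiently from few entries.

### 1.1 Our model and contributions

Let $m\le n$. The unknown matrix is
$$Z^\star=U\Sigma V^\top,\qquad U\in\mathbb R^{n\times r},\quad V\in\mathbb R^{m\times r},$$
where $U,V$ have random rows and $\Sigma\in\mathbb R^{r\times r}$ is arbitrary. A set $\Omega_0\subset[n]\times[m]$ contains each position independently with probability $p$.

We call a set $\Omega$ **$\alpha$-admissible** if, in every row and every column, it contains at least a $1-\alpha$ fraction of the positions of $\Omega_0$. It may also contain positions outside $\Omega_0$. After seeing $Z^\star$ and $\Omega_0$, an adversary picks an $\alpha$-admissible set $\Omega$ and a noise matrix $N$. We observe
$$X_{ij}=Z^\star_{ij}+N_{ij}\quad\text{for }(i,j)\in\Omega,\qquad\text{where}\quad \sum_{\Omega}|N_{ij}|\le\sigma\,pmn. \tag{1}$$
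The learner does not know $\Omega_0$. Our contributions are the following.

1. In Section 4 we show that nuclear norm minimization recovers $Z^\star$ exactly when $\sigma=0$, $pm\ge C_0(r+\log n)$ and $\alpha\le\alpha_0$. The constants do not depend on the rank, the dimensions or $\Sigma$. To our knowledge, no efficient method was known to tolerate a rank-independent fraction over this range of ranks, even for $p=1$.
2. With noise, we show that the mean absolute error is $O(\sigma\sqrt{r+\log n})$ and that most entries have error $O(\sigma)$.
3. Our main tool is that projection onto a random subspace contracts the nuclear norm of every matrix with sparse columns, by a factor independent of the rank (Lemmas 1 and 3).
4. In Section 5 we show that only the constants in the conditions on $p$ and $\alpha$ can be improved.

## 2 Related work

Exact completion from random entries was established by Candès and Recht [1] and sharpened in [2, 3]. Recent work reaches $O(\mu nr\log n)$ entries for every $\mu$-incoherent matrix [5]; see also [6]. Candès and Plan [7] proved stability under noise. In semi-random models an adversary may add observations but may not remove them [8].

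Closest to our work are results on deterministic errors and erasures. Chandrasekaran et al. [9] and Hsu et al. [10] treat fully observed matrices. Chen et al. [11] and Cherapanamjeri et al. [12] add random sampling. These papers also handle gross errors at unknown positions, which we do not. They tolerate a fraction at most of order $1/(\mu r)$ per row and column, as the example above requires. Universal completion on expanders [13] likewise needs a normalized second singular value of order $1/(\mu r)$. Our per-row and per-column budget is the one used for local resilience of random graphs [14].

For value-dependent sampling, the guarantees in [4, 15] need positive observation probabilities with a smooth or low-complexity form. Agarwal et al. [16] allow general dependence but need fully observed submatrices that capture the rank. These need not exist in our model when $r\gg\log n$. Liu et al. [17] prove uniqueness and local convexity when the positive entries of a positive semidefinite matrix are observed, with $r=O(\log n)$ for Gaussian factors. That mechanism deletes half of the entries and lies outside our model.

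Our proof uses several existing ideas:

- null space conditions for the nuclear norm [18];
- counting sign patterns of factored matrices [19];
- volume sampling of columns [20], with an identity for the expected projection [21];
- Mendelson's small-ball method [22], with the moment argument of Davenport et al. [23].

Kelner et al. [24] also strengthen incoherence by requiring singular subspaces to be far from sparse vectors. We need them to be far from all *spans* of sparse vectors.

## 3 Algorithm for matrix completion

We use the convex program
$$\hat Z\in\arg\min_Z\ \|Z\|_*\quad\text{subject to}\quad\sum_{\Omega}|Z_{ij}-X_{ij}|\le\sigma\,pmn. \tag{2}$$
It is a semidefinite program, and its only parameter is the total noise budget. For $\sigma=0$ it is the program of [1].

The usual analyses of (2) build a dual certificate from independent batches of observations. Our adversary destroys this independence, so we study the error $H=\hat Z-Z^\star$ directly. We outline the argument for $\sigma=0$, when $H$ vanishes on $\Omega$. Let $P_U$ be the projector onto the column space of $U$.

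**Full sampling.** If $p=1$, the columns of $H$ are sparse. This gives $\|P_UH\|_F\le\varepsilon\|H\|_F$ with $\varepsilon$ small, but passing directly to nuclear norms costs a factor $\sqrt r$. To avoid that cost, we approximate $H$ at each scale by the span of a few of its own columns. A counting argument shows that all such spans have small overlap with $U$.

**Sparse sampling.** If $p<1$, the columns of $H$ need not be sparse. We show that they become sparse after soft thresholding at low levels. Thresholding may increase the rank greatly. However, it is an entrywise Lipschitz map, so sampling errors remain controlled by the norm of the original matrix.

## 4 Error analysis

We make two assumptions.

- **A1.** The rows of $U$ are i.i.d. copies of a vector $u$ with $\mathbb E uu^\top=I_r$ and $\mathbb E\exp(\langle u,x\rangle^2/K^2)\le2$ for all unit vectors $x$. The same holds for $V$, possibly with another distribution.
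- **A2.** $\Omega_0$ is independent of $(U,V)$.

The rows need not be centered or continuous, and $U$ and $V$ may be dependent. Since $\Sigma$ is arbitrary, linear images of such rows are covered. Examples include Gaussian factors with any covariance, random signs, factors with i.i.d. uniform entries on $[0,1]$, and the random orthogonal model of [1].

**Theorem 1.** *There are constants $\alpha_0,C_0,C_1>0$, depending only on $K$, with the following property. Assume A1, A2 and*
$$pm\ge C_0(r+\log n).$$
*Then, with probability at least $1-n^{-9}$, the following holds simultaneously for all $\Sigma$, all $\alpha_0$-admissible $\Omega$, and all $\sigma,N$ satisfying (1). Every solution of (2) obeys*
$$\frac1{mn}\sum_{i,j}|\hat Z_{ij}-Z^\star_{ij}|\le C_1\sigma\sqrt{r+\log n},$$
*and $|\hat Z_{ij}-Z^\star_{ij}|\le C_1\sigma$ for at least nine tenths of all entries. In particular, if $\sigma=0$, then $Z^\star$ is the unique solution.*

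The proof is in the appendix.

**Interpretation of our results.** About $C_0n(r+\log n)$ sampled entries suffice. This order is necessary even without an adversary (Section 5). Because the conclusion is uniform in $\Omega$, the deletion rule may use the whole matrix, the sample and the noise. For $p=1$, the theorem allows rank $m/C_0$ together with a constant fraction of deletions.

The theorem also applies to models with observation probabilities, without requiring them to be positive everywhere.

**Corollary 1.** *Fix $\Sigma$ and assume A1. Given $Z^\star$, let the entries be revealed independently, without noise, with arbitrary unknown probabilities $\pi_{ij}(Z^\star)$. Suppose that $\pi_{ij}\ge p$ except on an $\alpha_0/2$ fraction of each row and column, where $pm\ge C_0(r+\log n)$. Then (2) recovers $Z^\star$ with probability at least $1-2n^{-9}$.*

*Proof.* Take independent uniform variables $\omega_{ij}\in[0,1]$. Set $\Omega_0=\{\omega_{ij}\le p\}$ and $\Omega=\{\omega_{ij}\le\pi_{ij}\}$. For $C_0$ large, Chernoff's bound shows that with probability at least $1-n^{-9}$, each row of $\Omega_0$ has at least $\frac34pm$ positions, of which at most $\frac34\alpha_0pm$ are exceptional, and likewise for columns. Then $\Omega$ is $\alpha_0$-admissible. ∎

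## 5 Limits of recovery

For independent Gaussian factors and $\Sigma=I$, a row with fewer than $r$ observed entries cannot be recovered, even if $V$ is known. Such a row exists with probability tending to one if $p\le1/2$ and $pm\le(r+\log n)/8$. Indeed, either $pm\le r/4$ and Markov's inequality applies to each row, or $pm\le(\log n)/4$ and each row is empty with probability at least $n^{-1/2}$. So the sample size in Theorem 1 has the right order.

The next result limits the constant $\alpha_0$.

**Proposition 1.** *Let $p=1$, let $m=n$ be even, let $\Sigma=I$, and let $U,V$ be independent standard Gaussian matrices.*

*(a) There is a $\frac12$-admissible set from which no method recovers $Z^\star$ with probability above $\frac12$.*

*(b) If $r=1$, then with probability tending to one there is a $0.14$-admissible set for which $Z^\star$ does not solve (2) with $\sigma=0$.*

*Proof.* (a) Keep the two diagonal blocks of size $n/2$, and let $D=\mathrm{diag}(I,-I)$. The matrices $Z^\star$ and $DZ^\star D$ have the same law and the same observed entries, and they differ almost surely.

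(b) Let $x=U/\|U\|_2$ and $y=V/\|V\|_2$. Delete $I\times J$, where $I=\{i:|U_i|>1.5\}$ and $J=\{j:|V_j|>1.5\}$. Let $x_I,y_J$ be the restrictions of $x,y$, padded with zeros. By the law of large numbers, $|I|/n$ and $|J|/n$ tend to $0.133\ldots$, while $a=\|x_I\|_2^2$ and $b=\|y_J\|_2^2$ tend to $0.522\ldots$.

The direction $H=-x_Iy_J^\top$ is feasible. The one-sided derivative of the nuclear norm at $Z^\star$ along $H$ is
$$\langle xy^\top,H\rangle+\|P_U^\perp HP_V^\perp\|_*=-ab+\sqrt{a(1-a)\,b(1-b)}.$$
This is negative when $a,b>\frac12$. ∎

## 6 Conclusions and future work

For random low-rank matrices, nuclear norm minimization tolerates a constant fraction of arbitrary deletions at the optimal order of sample size. Our constant $\alpha_0$ is small and we have not optimized it. It remains open to find its best value, and to decide whether another efficient method can approach $\alpha=1/2$.

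# Appendix

## A Notation and standard facts

### A.1 Notation

In Appendices A and B we drop the convention $m\le n$, so that every lemma also applies to the transposed problem. Put $q=\log(m+n)$ and $d=p\min(m,n)$. The hypothesis of Theorem 1 gives
$$\min(m,n)\ge d\ge C_0(r+q)/2 .$$

The letter $C$ denotes constants that depend only on $K$. A parameter $\beta\le1/20$, with $1/\beta$ an integer, is fixed before Lemma 5 as a function of $K$. We set $\alpha_0=\beta/4$ and take $C_0$ large in terms of $K$ and $\beta$. "With high probability" means with probability at least $1-C(m+n)^{-10}$.

We write $|x|$ for the Euclidean norm, $\|Y\|$ for the spectral norm, and $Y_{\cdot j}$ for a column. The rows of $U,V,A,B$ are $u_i,v_j,a_j,b_i$. For a random variable $y$, let $\|y\|_{(q)}=(\mathbb E|y|^q)^{1/q}$. The projector onto a subspace $W$ is $P_W$, and $P_W^\perp=I-P_W$.

A vector in $\mathbb R^n$ is **sparse** if it has at most $\beta n$ nonzero entries. A subspace is **sparse** if it is spanned by sparse vectors.

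### A.2 Standard facts

**F1 (sub-Gaussian estimates [25]).** For independent centered variables, $\|\sum_i y_i\|_{\psi_2}^2\le C\sum_i\|y_i\|_{\psi_2}^2$. Moreover, each of the following holds with probability at least $1-2e^{-s^2}$.

- If $y\in\mathbb R^k$ and $\|\langle y,x\rangle\|_{\psi_2}\le\kappa$ for all unit $x$, then $|y|\le C\kappa(\sqrt k+s)$.
- If $Y\in\mathbb R^{k\times r}$ has independent centered rows of sub-Gaussian norm at most $C$, then $\|Y\|\le C(\sqrt k+\sqrt r+s)$.
- Under A1, all singular values of $U$ are within $C(\sqrt r+s)$ of $\sqrt n$.

**F2 (sign patterns [26, 27]).** If $M\ge D$, then $M$ polynomials of degree at most two in $D$ real variables realize at most $(CM/D)^D$ patterns in $\{-,0,+\}^M$.

**F3 (contraction [28, Theorem 4.12]).** Let $\xi_i$ be independent uniform signs and let $\mathcal T$ be a bounded set of vectors. If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then
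$$\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\xi_i\varphi(t_i)\Big|\Big\|_{(q)}\le2\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\xi_it_i\Big|\Big\|_{(q)}.$$

**F4 (Seginer [29, Theorem 1.1]).** If $G\in\mathbb R^{n\times m}$ has i.i.d. centered entries and $1\le q\le2\log\max(m,n)$, then
$$\big\|\,\|G\|\,\big\|_{(q)}\le C\big\|\max_i|G_{i\cdot}|\big\|_{(q)}+C\big\|\max_j|G_{\cdot j}|\big\|_{(q)}.$$

## B Towards the proof of Theorem 1

### B.1 Random subspaces avoid sparse subspaces

**Lemma 1.** *There is $C\ge1$ such that, with $\rho=C\sqrt{r+q}$ and $\varepsilon=C\sqrt{\beta\log(1/\beta)}$, the following hold with high probability.*

*(i) The singular values of $U$ lie in $[\sqrt n/2,2\sqrt n]$, and $|u_i|\le\rho$ for all $i$.*

*(ii) Every sparse subspace $W$ satisfies $\operatorname{tr}(P_UP_W)\le\varepsilon^2\dim W$.*

*Proof.* Part (i) follows from F1. For (ii), let $k=\dim W$ and $\zeta=\beta\log(1/\beta)$. Since $C_0$ is large, $r\le\beta^2n$. If $k>\beta n$, then $\operatorname{tr}(P_UP_W)\le r\le\beta k$. So assume $1\le k\le\beta n$.

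Let $Q\in\mathbb R^{n\times k}$ be an orthonormal basis of $W$. By (i), $\operatorname{tr}(P_UP_W)\le4\|Q^\top U\|_F^2/n$. It therefore suffices to prove $\|Q^\top U\|_F\le C\sqrt{\zeta nk}$.

**Removing the mean.** Write $U=\mathbf 1\bar u^\top+U_0$, where $\bar u=\mathbb Eu$ has norm at most $1$. The subspace $W$ has a basis of $k$ sparse vectors, so it is supported on at most $\beta nk$ coordinates. Hence $|Q^\top\mathbf 1|^2\le\beta nk$, and it remains to treat $U_0$.

By (i), $\|U_0\|\le3\sqrt n$. There are at most $(e/\beta)^{\beta n}$ sets of $\lfloor\beta n\rfloor$ rows. By F1 and a union bound, with high probability
$$|U_0^\top x|\le C\sqrt{\zeta n}\,|x|\quad\text{for all sparse }x. \tag{3}$$

**Counting types.** Define the type of $Q$ as the list of signs of
$$Q_{ij}-l\sqrt{\beta/n},\qquad i\le n,\quad j\le k,\quad l\in\mathbb Z,\quad |l|\le1/\beta .$$
We can write $Q=S\Gamma$, where $S\in\mathbb R^{n\times k}$ has sparse columns and $\Gamma\in\mathbb R^{k\times k}$. Fix sets of size $\lfloor\beta n\rfloor$ containing the supports of the columns of $S$. The listed quantities are then $nk(2/\beta+1)$ polynomials of degree at most two, in at most $\beta nk+k^2\le2\beta nk$ variables.

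Apply F2 with $D=\lceil2\beta nk\rceil$, adding unused variables if needed. The number of types is at most
$$(e/\beta)^{\beta nk}\,(C/\beta^2)^{3\beta nk}\le e^{C\zeta nk}.$$

Choose a deterministic representative $Q'$ of each type that occurs. Since $Q'$ has orthonormal columns, every unit linear functional of $Q'^\top U_0\in\mathbb R^{k\times r}$ has sub-Gaussian norm at most $C$. Apply F1 and take a union bound over types and over $k$. With failure probability at most $\sum_{k\ge1}2e^{-\zeta nk}\le(m+n)^{-10}$, all representatives satisfy
$$\|Q'^\top U_0\|_F\le C\big(\sqrt{kr}+\sqrt{\zeta nk}\big)\le C\sqrt{\zeta nk}.$$

**Comparing $Q$ with its representative.** If $|Q_{ij}|\le1/\sqrt{\beta n}$, then $|Q_{ij}-Q'_{ij}|\le\sqrt{\beta/n}$. Each column of $Q$ has at most $\beta n$ other entries. Hence $Q-Q'=\Delta_1+\Delta_2$, where $\Delta_1$ has sparse columns of norm at most $2$, and $\|\Delta_2\|_F^2\le\beta k$. By (3),
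$$\|(Q-Q')^\top U_0\|_F\le C\sqrt{\zeta nk}+3\sqrt{\beta nk}.$$
Adding the last two displays proves (ii). ∎

From now on we work on the event of Lemma 1 for both $U$ and $V$.

### B.2 Two norms

Set $w=\rho/\beta$. For $n\times m$ matrices define
$$\|H\|_\diamond=\min\Big\{\frac{\|L\|_*}{\sqrt{mn}}+\frac wm\sum_j|a_j|+\frac wn\sum_i|b_i|\ :\ H=L+UA^\top+BV^\top\Big\},$$
$$\|Y\|_c=\min\Big\{\frac{\|L\|_*}{\sqrt{mn}}+\frac{w}{m\sqrt n}\sum_j|R_{\cdot j}|\ :\ Y=L+R\Big\}.$$
The extra terms account for errors that concentrate on a few rows or columns. The first norm is unchanged when the problem is transposed. We will use three inequalities:
$$\|MY\|_c\le\|M\|\,\|Y\|_c,\qquad\|P_UY\|_\diamond\le2\|P_UY\|_c,\qquad\frac{\|P_UYP_V\|_*}{\sqrt{mn}}\le\|Y\|_\diamond. \tag{4}$$

The first is immediate. For the second, apply $P_U$ to a decomposition $P_UY=L+R$, and write $P_UR_{\cdot j}=Ua_j$ with $|a_j|\le2|R_{\cdot j}|/\sqrt n$. For the third, Lemma 1(i) gives $|P_Ue_i|\le2\rho/\sqrt n$ and $|Vb_i|\le2\sqrt m\,|b_i|$. Therefore
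$$\frac{\|P_UBV^\top\|_*}{\sqrt{mn}}\le\frac{4\rho}{n}\sum_i|b_i|=4\beta\cdot\frac wn\sum_i|b_i|. \tag{5}$$
The term $UA^\top P_V$ is bounded in the same way, and $4\beta\le1$.

### B.3 From sparse subspaces to sparse columns

For $t>0$ and a matrix $E$ with singular values $s_l$, put
$$f_t(E)=\sum_l\min(s_l^2,t^2)=\min_Y\big\{t^2\operatorname{rank}Y+\|E-Y\|_F^2\big\}.$$
The identity in the next lemma is known [21]. We include its short proof.

**Lemma 2.** *Draw a set $J$ of columns of $E$ with probability proportional to $\det(E_J^\top E_J/t^2)$, where the empty determinant is $1$. Let $P_J$ project onto their span, and let $\Pi=EE^\top(EE^\top+t^2I)^{-1}$. Then $\mathbb EP_J=\Pi$ and $\mathbb E|J|=\operatorname{tr}\Pi$. Moreover, some $J$ satisfies*
$$t^2|J|+\|P_J^\perp E\|_F^2\le2f_t(E).$$

*Proof.* Rescale so that $t=1$. We have $\sum_J\det(E_J^\top E_J)=\det(I+EE^\top)$. Applying this formula to $E$ with one more column $z$ gives
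$$\sum_J\det(E_J^\top E_J)\big(1+|P_J^\perp z|^2\big)=\det(I+EE^\top)\big(1+z^\top(I+EE^\top)^{-1}z\big).$$
Hence $\mathbb EP_J^\perp=I-\Pi$. The selected columns are linearly independent, so $\mathbb E|J|=\operatorname{tr}\Pi$. Finally, both $\mathbb E|J|$ and $\mathbb E\|P_J^\perp E\|_F^2$ equal $\sum_ls_l^2/(1+s_l^2)\le f_1(E)$. ∎

**Lemma 3.** *If $S$ has sparse columns, then $\|P_US\|_c\le140\,\varepsilon\|S\|_c$.*

*Proof.* Let $\lambda=w/\sqrt m$. Take a decomposition $S=L+R$ and numbers $\gamma_j>|R_{\cdot j}|$. Put $\theta=\|L\|_*+\lambda\sum_j\gamma_j$. It suffices to show that $\sqrt{mn}\,\|P_US\|_c\le140\,\varepsilon\theta$.

**Choosing subspaces.** For $\ell\in\mathbb Z$, let $J_\ell=\{j:\gamma_j\le\lambda2^\ell\}$. Let $S_\ell$ be $S$ with the columns outside $J_\ell$ set to zero, and let $g_\ell=f_{2^\ell}(S_\ell)$. The variational formula for $f_t$ gives
$$g_\ell\le2f_{2^\ell}(L)+2\sum_{j\in J_\ell}\gamma_j^2.$$
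For $s\ge0$ we have $\sum_\ell2^{-\ell}\min(s^2,4^\ell)\le4s$. Also $\sum_{\ell:\,j\in J_\ell}2^{-\ell}\gamma_j^2\le2\lambda\gamma_j$. Hence $\sum_\ell2^{-\ell}g_\ell\le8\theta$.

For each $\ell$, select columns of $S_\ell$ by the last assertion of Lemma 2 with $t=2^\ell$. For large $\ell$ nothing is selected, because $g_\ell\le\|S\|_F^2$. Let $W_\ell$ be the span of all columns selected at levels $\ell'\ge\ell$. These subspaces are sparse, and $W_{\ell+1}\subset W_\ell$. The nonincreasing sequence $k_\ell=2\sum_{\ell'\ge\ell}4^{-\ell'}g_{\ell'}$ satisfies
$$\dim W_\ell\le k_\ell,\qquad\|P_{W_\ell}^\perp S_\ell\|_F^2\le4^\ell k_\ell,\qquad\sum_\ell2^\ell k_\ell\le32\theta. \tag{6}$$

Telescoping in each column gives
$$S=\sum_\ell P_{W_\ell}P_{W_{\ell+1}}^\perp S_\ell+\sum_\ell E_\ell,\qquad E_\ell=P_{W_\ell}^\perp(S_\ell-S_{\ell-1}).$$
Both sums have finitely many nonzero terms.

**Bounding the first sum.** By Lemma 1(ii) and (6),
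$$\|P_UP_{W_\ell}P_{W_{\ell+1}}^\perp S_\ell\|_*\le\|P_UP_{W_\ell}\|_F\,\|P_{W_{\ell+1}}^\perp S_{\ell+1}\|_F\le2\varepsilon\,2^\ell k_\ell. \tag{7}$$

**Bounding the second sum.** Fix $\ell$ and write $E=E_\ell$, $t=2^\ell$ and $k=k_\ell$. By (6), $\|E\|_F^2\le t^2k$. Take $\Pi$ and the random set $J$ from Lemma 2, so that $\operatorname{tr}\Pi\le k$.

The columns of $E$ indexed by $J$ lie in the span of $W_\ell$ and the corresponding columns of $S$. This span is sparse and has dimension at most $k+|J|$. Therefore
$$\operatorname{tr}(P_U\Pi)=\mathbb E\operatorname{tr}(P_UP_J)\le\varepsilon^2(k+\mathbb E|J|)\le2\varepsilon^2k.$$

Split $E=\Pi E+(I-\Pi)E$. Since $\Pi^2\preceq\Pi$,
$$\|P_U\Pi E\|_*\le\|P_U\Pi\|_F\|E\|_F\le\sqrt2\,\varepsilon tk. \tag{8}$$
Next, $(I-\Pi)EE^\top(I-\Pi)=t^2\Pi(I-\Pi)\preceq t^2\Pi$. So $F=P_U(I-\Pi)E$ satisfies $\|F\|_F\le\sqrt2\,\varepsilon t\sqrt k$. This matrix has at most $m_\ell=|J_\ell\setminus J_{\ell-1}|$ nonzero columns. Hence
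$$\lambda\sum_j|F_{\cdot j}|\le\sqrt2\,\varepsilon\lambda t\sqrt{km_\ell}\le\frac{\varepsilon}{\sqrt2}\big(tk+\lambda^2tm_\ell\big). \tag{9}$$

For $j\in J_\ell\setminus J_{\ell-1}$ we have $\lambda2^\ell<2\gamma_j$, so $\sum_\ell\lambda^22^\ell m_\ell\le2\theta$. Summing (7), (8) and (9) over $\ell$ gives
$$\sqrt{mn}\,\|P_US\|_c\le\Big[32\Big(2+\sqrt2+\tfrac1{\sqrt2}\Big)+\sqrt2\Big]\varepsilon\theta\le140\,\varepsilon\theta.\qquad∎$$

### B.4 Matrices that are small on the sample have nearly sparse columns

For a matrix $H$, let $\tau_j(H)$ be the $(\lfloor\beta n\rfloor+1)$-th largest absolute value in column $j$. Define
$$\bar\tau(H)=\frac1m\sum_j\tau_j(H),\qquad\eta(H)=\frac1{pmn}\sum_\Omega|H_{ij}|.$$

**Lemma 4.** *With high probability, for every $\alpha_0$-admissible $\Omega$ and every $H$,*
$$\bar\tau(H)\le\frac\beta w\|H\|_\diamond+\frac4\beta\,\eta(H).$$

*Proof.* This proof does not condition on the event of Lemma 1. Let $\delta_{ij}$ be the indicator of $\Omega_0$. For $\tau\in[0,\infty)^m$, put
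$$\Psi(H,\tau)=\sum_{i,j}(\delta_{ij}-p)\,(\tau_j-|H_{ij}|)_+ .$$
Let $\Phi$ be the supremum of $|\Psi|$ over $\|H\|_\diamond\le1$ and $\frac1m\sum_j\tau_j\le\beta/w$. The variable $\Phi$ does not involve $\Omega$.

**Bounding $\Phi$.** Let $G_{ij}=\xi_{ij}\delta_{ij}$, with independent uniform signs $\xi_{ij}$. Conditionally on $U,V$, symmetrize, which costs a factor $2$. Then apply F3, first to $x\mapsto x_+$ and then to $x\mapsto|x|$. After averaging over $U,V$,
$$\|\Phi\|_{(q)}\le\frac{4\beta m}{w}\Big\|\max_j\Big|\sum_iG_{ij}\Big|\Big\|_{(q)}+8\Big\|\sup_{\|H\|_\diamond\le1}|\langle G,H\rangle|\Big\|_{(q)}.$$
By the definition of $\|\cdot\|_\diamond$, the last supremum is at most
$$\sqrt{mn}\,\|G\|+\frac mw\max_j|U^\top G_{\cdot j}|+\frac nw\max_i|G_{i\cdot}V|.$$

A maximum of at most $m+n$ variables has $(q)$-norm at most $e$ times the largest individual $(q)$-norm. The column degree $D_j=\sum_i\delta_{ij}$ is binomial with mean $pn\ge q$, so $\|D_j\|_{(q)}\le Cpn$. The analogous bound holds for rows. Thus F4 gives
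$$\big\|\,\|G\|\,\big\|_{(q)}\le C\sqrt{p\max(m,n)}.$$

Given $\Omega_0$, the vector $U^\top G_{\cdot j}$ is a sum of $D_j$ independent symmetric sub-Gaussian vectors. By F1, its length has conditional $(q)$-norm at most $C\sqrt{D_j(r+q)}$. Its unconditional $(q)$-norm is therefore at most $C\rho\sqrt{pn}$. The same bound holds for $\sum_iG_{ij}$, and the bound for $|G_{i\cdot}V|$ is $C\rho\sqrt{pm}$.

Since $\rho\le w$, these estimates give $\|\Phi\|_{(q)}\le Cpmn/\sqrt d$. By Markov's inequality, with probability at least $1-e^{-10q}$,
$$\Phi\le\frac{Ce^{10}pmn}{\sqrt d}\le\frac{\beta^2pmn}{4w}. \tag{10}$$
The last step needs $d\ge C\rho^2/\beta^6$, which holds for $C_0$ large. By Chernoff's bound, also $D_j\ge(1-\beta/4)pn$ for all $j$, with high probability.

**Using the bound.** Fix $\Omega$ and $H$, and write $\tau_j=\tau_j(H)$ and $\bar\tau=\bar\tau(H)$. We may assume $\bar\tau>(\beta/w)\|H\|_\diamond$. Scaling $(H,\tau)$ by $\beta/(w\bar\tau)$ places it in the set defining $\Phi$. By homogeneity and (10),
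$$\Psi(H,\tau)\le\tfrac\beta4\,pmn\,\bar\tau.$$

On the other hand, each column of $\Omega\cap\Omega_0$ has at least $(1-\beta/4)^2pn\ge(1-\beta/2)pn$ positions. Thus
$$\sum_{i,j}\delta_{ij}(\tau_j-|H_{ij}|)_+\ge\sum_{\Omega\cap\Omega_0}(\tau_j-|H_{ij}|)\ge pmn\big[(1-\tfrac\beta2)\bar\tau-\eta(H)\big].$$
More than $\beta n$ entries of column $j$ have $|H_{ij}|\ge\tau_j$, so
$$p\sum_{i,j}(\tau_j-|H_{ij}|)_+\le(1-\beta)\,pmn\,\bar\tau.$$
The last three displays give $\frac\beta2\bar\tau-\eta(H)\le\frac\beta4\bar\tau$. Hence $\bar\tau\le4\eta(H)/\beta$. ∎

### B.5 Bounding $P_UH$

Fix $\beta$ so small that $856\,\varepsilon\le1/8$. This choice depends only on $K$. Note that $\beta\le\varepsilon$.

**Lemma 5.** *On the events of Lemmas 1 and 4, for every $\alpha_0$-admissible $\Omega$ and every $H$,*
$$\|P_UH\|_\diamond\le\frac18\|H\|_\diamond+\frac{16w}{\beta}\,\eta(H).$$

*Proof.* We may assume $h=\|H\|_\diamond>0$. Let $H=L+UA^\top+BV^\top$ attain this norm. By Lemma 1(i), $\|L+UA^\top\|_c\le2h$.

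Since $\sum_i|b_i|\le nh/w$, at most $\beta n$ rows have $|b_i|>h/\rho$. Let $D$ be the coordinate projector onto these rows. Let $T$ be $(I-D)H$ with column $j$ clipped to $[-\tau_j(H),\tau_j(H)]$. Then
$$H=DH+T+S,$$
where $S$ has sparse columns. Write $\bar\tau=\bar\tau(H)$.

**Bounding $P_UDH$.** Lemma 1(ii) for one-dimensional subspaces gives $\|P_UD\|\le\varepsilon$. By (4), and by (5) applied to $DB$,
$$\|P_UDH\|_c\le2\varepsilon h+4\beta h.$$

**Bounding $P_UT$.** We have $|T_{\cdot j}|\le\sqrt n\,\tau_j(H)$. Hence $\|P_UT\|_c\le\|T\|_c\le w\bar\tau$.

**Bounding $P_US$.** The rows of $(I-D)B$ have norm at most $h/\rho$, and those of $V$ have norm at most $\rho$. So
$$\|(I-D)BV^\top\|_*\le\|(I-D)B\|_F\|V\|_F\le\sqrt{mn}\,h.$$
It follows that $\|(I-D)H\|_c\le3h$ and $\|S\|_c\le3h+w\bar\tau$. By Lemma 3 and $140\varepsilon\le1$,
$$\|P_US\|_c\le420\,\varepsilon h+w\bar\tau.$$

Adding the three bounds and applying Lemma 4,
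$$\|P_UH\|_c\le(422\varepsilon+4\beta)h+2w\bar\tau\le428\,\varepsilon h+\frac{8w}\beta\,\eta(H).$$
The second inequality in (4) completes the proof. ∎

## C Proof of Theorem 1

Apply Lemmas 1, 4 and 5 to the problem and to its transpose. All their conclusions hold with probability at least $1-C(m+n)^{-10}$. This is at least $1-n^{-9}$, since $n\ge C_0$. The event does not depend on $\Sigma$, $\Omega$ or $N$.

Let $H=\hat Z-Z^\star$. Both $\hat Z$ and $Z^\star$ are feasible for (2), so $\eta(H)\le2\sigma$. Put
$$h=\|H\|_\diamond,\qquad\kappa=\frac h8+\frac{32w\sigma}{\beta}.$$
Lemma 5 and its transpose give $\|P_UH\|_\diamond\le\kappa$ and $\|HP_V\|_\diamond\le\kappa$. The third inequality in (4), applied to $P_UH$, gives $\|P_UHP_V\|_*\le\sqrt{mn}\,\kappa$.

The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks. Since $Z^\star=P_UZ^\star P_V$ and $\hat Z$ is optimal,
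$$\|Z^\star\|_*\ge\|Z^\star+H\|_*\ge\|Z^\star\|_*-\|P_UHP_V\|_*+\|P_U^\perp HP_V^\perp\|_*.$$
Hence $\|P_U^\perp HP_V^\perp\|_*\le\sqrt{mn}\,\kappa$ as well. Each of the four terms in
$$H=P_UH+HP_V-P_UHP_V+P_U^\perp HP_V^\perp$$
therefore has $\diamond$-norm at most $\kappa$. So $h\le4\kappa$, that is,
$$h\le256\,w\sigma/\beta. \tag{11}$$

**Mean absolute error.** Take a decomposition attaining $h$. By Cauchy–Schwarz, Lemma 1(i) and $w\ge2$,
$$\frac1{mn}\sum_{i,j}|H_{ij}|\le\frac{\|L\|_F}{\sqrt{mn}}+\frac2m\sum_j|a_j|+\frac2n\sum_i|b_i|\le h.$$
Since $w\le C\beta^{-1}\sqrt{r+\log n}$, inequality (11) proves the first claim. For $\sigma=0$ it gives $H=0$.

**Error on most entries.** Lemma 4 and (11) give $\bar\tau(H)\le(256+8/\beta)\sigma$. At most $m/20$ columns have $\tau_j(H)>20\bar\tau(H)$. In each remaining column, at most $\beta n\le n/20$ entries exceed $20\bar\tau(H)$ in absolute value. So at least nine tenths of the entries satisfy $|H_{ij}|\le20(256+8/\beta)\sigma$. ∎
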